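# High-dimensional Two-sample Precision Matrices Test: The Exact Price of Adapting to the Shape of the Differential Network

Claude

*Autonomous unpublished manuscript*

The difference of two precision matrices describes how conditional dependencies among $d$ variables change between two populations. An adaptive test aims to detect this change as well as if its pattern were known. We show that no test can do so, and we determine the loss up to constants. Consider an oracle that knows the graph of changed entries up to a relabeling of the variables. If the oracle needs $K/r^2$ observations to detect a change of small Frobenius norm $r$, then a single multiplier bootstrap test needs only a constant times $\min\{d,\ K+K^{6/5}(\log d)^{-2/5}\}/r^2$. This order cannot be improved for any $K$. We also find the oracle sample size of every graph within a factor $\log d$, and within a constant for a large class of graphs. The individual precision matrices may be dense.

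## 1 Introduction

A Gaussian graphical model joins two variables by an edge when the corresponding entry of the precision matrix is nonzero. When the same variables are observed in two populations, the nonzero entries of $\Delta=\Omega_1-\Omega_2$ form the differential network [19, 21]. Its analysis starts with a test of
$$H_0:\Omega_1=\Omega_2. \tag{1.1}$$
The change may consist of isolated edges, a pathway, a rewired hub [17] or a whole module. Its shape is rarely known beforehand.

Tests of maximum type [6, 19] target a few large entries, and tests of sum-of-squares type [16] target many small ones. Zhang, He, Zhou and Zhang [20], building on [22], combine $(s_0,p)$-norms of estimated entries in order to have power across alternative patterns. Their work raises a basic question: can one test be nearly as good, on every differential network, as the best test designed for that network?

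The closest results concern known shapes. General bounds for structured alternatives appear in [3], submatrices are treated in [5], and computational limits are studied in [7]. Elimelech and Huleihel [10] consider an arbitrary known graph planted in a random graph, with equal signal on all its edges. Adaptive tests for submatrices and blocks are given in [14, 2], and two-sample lower bounds for graphical models in [11]. To our knowledge, the cost of not knowing the graph itself has not been determined.

We determine this cost for (1.1). Our benchmark for a graph $G$ is the best test that treats the variables symmetrically and is tuned to $G$, in the spirit of competitive distribution testing [1]. There are three findings.

- If $G$ touches at most $d^{2/5}$ nodes, the benchmark sample size has order $K/r^2$, where $K=\sum_i\max\{\log d,\sqrt{\deg(i)\log d}\}$ and the sum is over these nodes.
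- Over all graphs with benchmark at most $K/r^2$, the optimal sample size has order $\min\{d,K+K^{6/5}(\log d)^{-2/5}\}/r^2$. One test attains it for every $K$. This is our main theorem.
- A polynomial-time test attains the exponent $4/3$ in place of $6/5$, and low-degree polynomial statistics cannot improve that exponent.

Several ingredients are borrowed. Our global, hub and scan statistics parallel the three tests of [10]. Thresholding follows [8], and choosing a direction on half of the data follows [13]. The lower bounds use the chi-square method [4] and overlap estimates in the style of [5].

Section 2 sets up the problem and Section 3 describes the test. Section 4 states the results, Section 5 gives examples, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2 Background

### 2.1 Notation

Write $L=\log d$ and $[d]=\{1,\dots,d\}$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Let $\mathcal E=\{(i,j):1\le i\le j\le d\}$. For a symmetric matrix $A$, the vector $\operatorname{vech}(A)\in\mathbb R^{\mathcal E}$ lists its entries on $\mathcal E$. For $F\subset\mathcal E$, the vector $x_F$ agrees with $x$ on $F$ and is zero elsewhere. The set $\mathcal E(S)$ contains the pairs with both ends in $S\subset[d]$. The *star* of a node is the set of pairs containing it.

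A graph $G$ is a nonempty set of pairs $i<j$. It has $s(G)$ edges and a set $V(G)$ of $v(G)$ non-isolated nodes. Put $\bar G=G\cup\{(i,i):i\in V(G)\}$, so that $|\bar G|\le3s(G)$. Deleting all edges that meet $H\subset[d]$ gives $G-H$, which may be empty.

Positive constants $c,C$ may change between occurrences. They depend only on the numbers $\alpha$ and $M$ of Section 4.1, and $\asymp$ means equality up to such constants.

### 2.2 General Setup

We observe independent samples $X_1,\dots,X_n\sim N(\mu_1,\Sigma_1)$ and $Y_1,\dots,Y_n\sim N(\mu_2,\Sigma_2)$. All parameters are unknown, and $\Omega_1=\Sigma_1^{-1}$, $\Omega_2=\Sigma_2^{-1}$ have eigenvalues in $[M^{-1},M]$.

Let $\mathcal A(G,r)$ contain the pairs $(\Omega_1,\Omega_2)$ such that $\|\Delta\|_F\ge r$ and $\operatorname{vech}(\Delta)$ vanishes outside some relabeling of $\bar G$. Signs and magnitudes are otherwise arbitrary.

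For a family $\mathcal G$ of graphs, let $n^*(\mathcal G,r)$ be the least $n$ at which some possibly randomized test has size at most $\alpha$ and power at least $1-\alpha$ throughout $\bigcup_{G\in\mathcal G}\mathcal A(G,r)$. The *oracle sample size* is $n^*(G,r)=n^*(\{G\},r)$. By averaging over permutations, it is also the least sample size at which a test invariant under relabeling detects every change of size at least $r$ on $\bar G$ itself.

The identity $\Sigma_2-\Sigma_1=\Sigma_1\Delta\Sigma_2$, used for estimation in [21], gives
$$\langle\Sigma_2-\Sigma_1,\Delta\rangle=\|\Sigma_1^{1/2}\Delta\Sigma_2^{1/2}\|_F^2\ge M^{-2}\|\Delta\|_F^2 .$$
If $\operatorname{vech}(\Delta)$ vanishes outside $F$, the Cauchy–Schwarz inequality then yields
$$\|\operatorname{vech}(\Sigma_1-\Sigma_2)_F\|^2\ge\|\Delta\|_F^2/(2M^4). \tag{2.1}$$
A change in precision is thus visible in the covariances on the same edges, so we need not estimate either precision matrix.

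## 3 Methodology

### 3.1 The subgraph based test statistics

Let $n\ge4$ and $m=\lfloor n/4\rfloor$. For $k\le2m$, put $\tilde X_k=(X_{2k}-X_{2k-1})/\sqrt2$ and define $\tilde Y_k$ likewise. Set
$$Z_k=\operatorname{vech}(\tilde X_k\tilde X_k^\top-\tilde Y_k\tilde Y_k^\top),\qquad W=\frac1{\sqrt m}\sum_{k\le m}Z_k,\qquad W'=\frac1{\sqrt m}\sum_{k>m}Z_k .$$
The vectors $W$ and $W'$ are independent, with common mean $\theta=\sqrt m\operatorname{vech}(\Sigma_1-\Sigma_2)$.

Let $h_\tau(x)=\operatorname{sign}(x)(|x|-\tau)_+$ act coordinatewise. For $F\subset\mathcal E$ and $\tau\ge0$, define
$$U_{F,\tau}=h_\tau(W)_F/\|h_\tau(W)_F\|,$$
with $0/0=0$. The statistic for $(F,\tau)$ is $\langle U_{F,\tau},W'\rangle$. The threshold $\tau$ plays the role of $s_0$ in [20], and $F$ specifies where in the network to look.

### 3.2 Data adaptive combined test

A *dictionary* is a finite list of sets $F\subset\mathcal E$ with costs $J_F\ge1$ satisfying $\sum_Fe^{-J_F}\le1$. Given a dictionary, put
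$$T(x)=\max_{F:\,J_F\le m}\ \ \max_{\tau^2\in\{0,1,\dots,\lfloor J_F\rfloor\}}\frac{|\langle U_{F,\tau},x\rangle|}{\sqrt{J_F}} .$$

**Algorithm 1.** The input is a dictionary and an integer $B\ge1/\alpha$.

1. Compute the directions $U_{F,\tau}$ and the statistic $T(W')$.
2. For $b=1,\dots,B$, draw independent uniform signs $\eta_k^b$ and set $W^b=m^{-1/2}\sum_{k>m}\eta_k^bZ_k$.
3. Reject $H_0$ if $1+\#\{b:T(W^b)\ge T(W')\}\le\alpha(B+1)$.

The *basic dictionary* contains $\mathcal E$ with cost $1$, and the $d$ stars and the diagonal with cost $2L$ each. We enlarge it in two ways.

- The test $\phi_{\rm ad}$ adds $\mathcal E(S)$ with cost $2|S|L$, for every nonempty $S\subset[d]$.
- The test $\phi_{\rm fast}$ adds every single pair with cost $3L$. It runs in polynomial time.

In both cases $\sum_Fe^{-J_F}=e^{-1}+O(1/d)$. Neither test uses $G$, $r$ or $M$.

## 4 Theoretical properties

### 4.1 Assumptions

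Fix $\alpha\in(0,0.1]$ and $M>1$. We assume the following throughout.

**(A)** $d\ge d_0$ and $0<r\le r_0$, where $d_0$ and $r_0\le1$ depend only on $\alpha$ and $M$.

**(B)** The eigenvalues of $\Omega_1$ and $\Omega_2$ lie in $[M^{-1},M]$.

Assumption (A) limits the separation $r$ that must be detected. It does not bound $\|\Delta\|_F$ from above, and $d$ may far exceed $n$.

### 4.2 Theoretical analysis

The bootstrap is valid in finite samples.

**Theorem 4.1.** *Under $H_0$, Algorithm 1 rejects with probability at most $\alpha$. This does not require (B).*

To describe the oracle, define
$$\Lambda_\ell(G)=\sum_{i\in V(G)}\max\Big\{\ell,\sqrt{\ell\deg_G(i)}\Big\},\qquad \Psi_{\ell,h}(G)=\min_{H\subset[d]}\big\{h|H|+\Lambda_\ell(G-H)\big\}.$$
Write $\Lambda=\Lambda_L$ and $\kappa(G)=\min\{d,\Psi_{L,\sqrt{dL}}(G)\}$. The set $H$ collects the hubs that are better tested through their whole stars.

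**Theorem 4.2.** *Every graph satisfies*
$$c\,\kappa(G)/L\le r^2n^*(G,r)\le C\kappa(G).$$
*If its degrees are at most $d^{2/5}$ and $\Lambda(G)\le d^{9/10}$, then $n^*(G,r)\asymp\Lambda(G)/r^2$. In particular, this holds whenever $v(G)\le d^{2/5}$.*

Our main result covers all graphs and has no logarithmic gap. Set
$$\mathcal G(K)=\{G:r^2n^*(G,r)\le K\},\qquad \Phi(K)=\min\big\{d,\ K+K^{6/5}L^{-2/5}\big\}.$$

**Theorem 4.3.** *There is a constant $C_0$ such that, for every $K\ge C_0L$,*
$$n^*(\mathcal G(K),r)\asymp\Phi(K)/r^2 .$$
*The upper bound is attained by $\phi_{\rm ad}$: if $nr^2\ge C\Phi(K)$, it has power at least $1-\alpha$ on $\mathcal A(G,r)$ for every $G\in\mathcal G(K)$.*

Every graph has $r^2n^*(G,r)\ge cL$, since it contains an edge. The condition $K\ge C_0L$ therefore affects only constants.

**Corollary 4.1.** *For every $G$, the test $\phi_{\rm ad}$ has power at least $1-\alpha$ on $\mathcal A(G,r)$ whenever*
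$$n\ge C\,(d/\log^2d)^{1/6}\,n^*(G,r).$$
*No sequence of tests of size $\alpha$ has this property with $C$ replaced by a sufficiently small constant.*

The next theorem shows where the loss occurs. Let $\mathcal G_{v,s}$ contain the graphs with at most $v$ non-isolated nodes and at most $s$ edges. Put
$$R(v,s)=vL+s\log\big(1+\sqrt{v^3L}/s\big).$$

**Theorem 4.4.** *For $3\le v\le d^{2/5}$ and $v\le s\le\binom v2$,*
$$\max_{G\in\mathcal G_{v,s}}n^*(G,r)\asymp\frac{vL+\sqrt{vsL}}{r^2},\qquad n^*(\mathcal G_{v,s},r)\asymp\frac{R(v,s)}{r^2}.$$
*The test $\phi_{\rm ad}$ attains the second rate for all such $v$ and $s$.*

Computing $\phi_{\rm ad}$ requires a search over node sets. Our last result concerns faster procedures.

**Theorem 4.5.** *(a) Let $K\ge C_0L$. If $nr^2\ge C\min\{d,K^{4/3}L^{1/3}\}$, then $\phi_{\rm fast}$ has power at least $1-\alpha$ on $\mathcal A(G,r)$ for every $G\in\mathcal G(K)$.*

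*(b) Let $1\le D\le u\le\sqrt d$ be integers, and let $G_u$ be the complete bipartite graph with $u$ nodes on each side. There is a prior on $\mathcal A(G_u,r)$ such that, if $nr^2\le cu^2/D$, every polynomial $f$ of degree at most $D$ in the data satisfies*
$$|\mathbb E_1f-\mathbb E_0f|\le(\operatorname{Var}_0f)^{1/2}.$$
*Here $\mathbb E_1$ refers to the mixture and $\mathbb E_0$ to $\Omega_1=\Omega_2=I$, with zero means.*

For $u\ge L$, the graph $G_u$ lies in $\mathcal G(K)$ with $K=Cu^{3/2}L^{1/2}$, and then $u^2\asymp K^{4/3}L^{-2/3}$. Parts (a) and (b) thus match up to logarithms when $D$ is a power of $\log d$.

## 5 Examples

The table gives orders of $nr^2$ for graphs on $v$ nodes, where $4L\le v\le d^{2/5}$. The oracle column is exact up to constants, and the other two columns are sufficient conditions. The last column is what one needs if an evenly spread change must be visible in single entries, as in the power condition of [20].

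| Shape | Oracle | $\phi_{\rm ad}$ | Entrywise bound $sL$ |
|---|---|---|---|
| Matching, path, star or tree | $vL$ | $vL$ | $vL$ |
| Clique | $v^{3/2}L^{1/2}$ | $v^{3/2}L^{1/2}$ | $v^2L$ |
| Regular, with degree about $\sqrt{vL}$ | $v^{5/4}L^{3/4}$ | $v^{3/2}L^{1/2}$ | $v^{3/2}L^{3/2}$ |

Adaptation is free for graphs of bounded average degree and for dense modules. At average degree $v^\gamma$, the ratio of the two rates in Theorem 4.4 is $v^{\min(\gamma,1-\gamma)/2}$ up to logarithms.

The last row explains the exponent $6/5$. The oracle tries at most $d^v$ placements of $s$ edges, which costs $\sqrt{svL}$. Without the shape, one must examine all pairs in each candidate node set, which costs $\sqrt{v^3L}$. When $s\asymp\sqrt{v^3L}$, the changed entries are no larger than the noise, so thresholding does not help.

## 6 Discussion

No test of (1.1) matches the oracle on every differential network. The unavoidable loss is polynomial, and random modules of intermediate density already force it.

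Three questions remain. Our lower bounds assume $r\le r_0$, and larger separations may behave differently. For very large graphs or hubs, Theorem 4.2 leaves a factor $\log d$ in the oracle sample size, although Theorem 4.3 is unaffected. Finally, Theorem 4.5(b) covers polynomial statistics only and does not prove hardness for all efficient algorithms.

# Appendix

## A Technical lemmas

We use the Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$ and five standard facts.

**(F1)** For a unit vector $U\in\mathbb R^{\mathcal E}$ and fixed signs $\eta_k$,
$$\mathbb P\Big(\Big|m^{-1/2}\sum_{k\le m}\eta_k\langle U,Z_k-\mathbb EZ_k\rangle\Big|>z\Big)\le2\exp\{-c\min(z^2,z\sqrt m)\}.$$
This is the Hanson–Wright inequality [18]. By (B), the quadratic form has Frobenius norm at most $C$ and operator norm at most $C/\sqrt m$.

**(F2)** The norm of a $k\times l$ standard Gaussian matrix exceeds $\sqrt k+\sqrt l+z$ with probability at most $e^{-z^2/2}$ [9].

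**(F3)** Let $\xi_k$ be i.i.d. and centered with variance $\sigma^2$, let $g\sim N(0,\sigma^2)$, and let $f$ be 1-Lipschitz. Then [12]
$$\Big|\mathbb Ef\Big(m^{-1/2}\sum_{k\le m}\xi_k\Big)-\mathbb Ef(g)\Big|\le\frac{\mathbb E|\xi_1|^3}{\sigma^2\sqrt m}.$$

**(F4)** Let $\nu,\nu'$ be i.i.d. bounded random vectors. The likelihood ratio of the mixture of $N(\nu,I)$ against $N(0,I)$ has second moment $\mathbb Ee^{\langle\nu,\nu'\rangle}$. Its projection onto polynomials of degree at most $D$ has squared norm $\sum_{k=0}^D\mathbb E\langle\nu,\nu'\rangle^k/k!$ [15].

**(F5)** Let $O$ be the overlap of two independent uniform $u$-subsets of a set with at least $q\ge u$ elements, and put $\mu=u^2/q$. Counting gives $\mathbb E\binom Ok\le\mu^k/k!$. Consequently, for $z\ge1$ and integers $k\ge1$,
$$\mathbb Ez^O\le e^{\mu z},\qquad \mathbb P(O\ge k)\le(e\mu/k)^k,\qquad \mathbb EO^k\le(\mu+k)^k .$$

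The first two lemmas give the upper bounds.

**Lemma A.1.** *There are constants $c_*$ and $C$ such that Algorithm 1 has power at least $1-\alpha$ if $m\ge C$ and some dictionary element $F$, with cost $J\le m$, satisfies either condition below.*

*(a) $\|\theta_F\|^2\ge C(J+\sqrt{J|F|})$.*

*(b) $F=\mathcal E(S)$ with $|S|\le J$, and for some $\tau^2\in\{1,\dots,\lfloor J\rfloor\}$,*
$$\sum_{a\in F}\theta_a^2\,\mathbf 1\{|\theta_a|\ge4\tau\}\ge C\big(J+\sqrt{J|F|}\,e^{-c_*\tau^2}\big).$$

**Lemma A.2.** *The edges of any graph $G$ can be partitioned into at most $d$ graphs $G_t$, with $v_t$ nodes and $s_t$ edges, such that $\sum_t(v_tL+\sqrt{v_ts_tL})\le C\Lambda(G)$.*

The remaining lemmas give the lower bounds. From now on, $p=\lfloor d/2\rfloor$ and $q=\min(n,p)$.

**Lemma A.3.** *Let $\Gamma$ be a random $p\times q$ matrix with $\|\Gamma\|_F^2=r^2/8$, and let $\Gamma'$ be an independent copy. To each value of $\Gamma$ one can assign a pair satisfying (B), with $\|\Delta\|_F=r$ and with $\operatorname{vech}(\Delta)$ supported on $\{(i,p+j):\Gamma_{ij}\ne0\}$, so that the following hold.*

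*(a) If $\mathbb Ee^{20n\langle\Gamma,\Gamma'\rangle}\le2$, no test of size $\alpha$ has power $1-\alpha$ at all these pairs.*

*(b) For the resulting mixture and every polynomial $f$ of degree at most $D\le n$,*
$$(\mathbb E_1f-\mathbb E_0f)^2\le\operatorname{Var}_0(f)\sum_{k=1}^D\frac{(Cn)^k\,\mathbb E\langle\Gamma,\Gamma'\rangle^k}{k!}.$$

**Lemma A.4.** *Let $1\le\ell\le L/10$ and $h=\sqrt{de^{-\ell}}$. Every graph satisfies $r^2n^*(G,r)\ge c\min\{h^2,\Psi_{\ell,h}(G)\}$.*

**Lemma A.5.** *For $u\le s\le u^2$, let $\mathcal B_{u,s}$ contain the bipartite graphs with $s$ edges and at most $u$ nodes on each side. Suppose either that $u\le d^{2/5}$, or that $u^3L\le p^2$ and $s=\lfloor\sqrt{u^3L}\rfloor$. Then*
$$r^2n^*(\mathcal B_{u,s},r)\ge c\,s\log\big(1+\sqrt{u^3L}/s\big).$$

## B Proof of Theorems

### B.1 Proof of Theorem 4.1

Under $H_0$, the $Z_k$ are independent and symmetric. Multiplying $Z_{m+1},\dots,Z_{2m}$ by further independent signs $\eta^0_k$ therefore preserves their law. The sign vectors $\eta^0,\eta^0\eta^1,\dots,\eta^0\eta^B$ are i.i.d. Hence $T(W'),T(W^1),\dots,T(W^B)$ are exchangeable given $W$, and the rank test has size at most $\alpha$. ∎

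### B.2 A covering argument

Say that a test *detects $E\subset\mathcal E$ at strength $x\ge1$* if its power is at least $1-\alpha$ whenever $m\ge Cx$ and $\|\theta_E\|^2\ge Cx$. Here $C$ is one fixed large constant. By Lemma A.1(a), the following sets are detected when they belong to the dictionary:

- $\mathcal E$, at strength $d$;
- a star or the diagonal, at strength $\sqrt{dL}$;
- a single pair, at strength $L$;
- $\bar G$ with cost $2vL$, at strength $vL+\sqrt{vsL}$, where $v=v(G)$ and $s=s(G)$.

We claim that **$\phi_{\rm ad}$ detects every $\bar G$ at strength $R(v,s)$**. Take $F=\mathcal E(V(G))$, so that $J=2vL$ and $|F|\le v^2$. If $s\ge\sqrt{v^3L}$, then $R(v,s)\ge c(vL+\sqrt{v^3L})$ and Lemma A.1(a) applies.

Otherwise, take $\tau^2=\lceil c_*^{-1}\log(1+\sqrt{v^3L}/s)\rceil$. Since $s\ge v/2$ and $d\ge d_0$, we have $\tau^2\le J$. Entries of $\bar G$ with $|\theta_a|<4\tau$ contribute at most $48s\tau^2\le CR(v,s)$ to $\|\theta_{\bar G}\|^2$. Also $\sqrt{J|F|}e^{-c_*\tau^2}\le\sqrt2\,s\le CR(v,s)$. Lemma A.1(b) proves the claim.

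Suppose each relabeling of $\bar G$ is covered by sets whose strengths sum to $x$. By (2.1) and the pigeonhole principle, the test has power $1-\alpha$ on $\mathcal A(G,r)$ once $nr^2\ge Cx$. The requirement on $m$ holds because $r\le1$.

We can always take $x=d$. Alternatively, fix $H$ and apply Lemma A.2 to $G-H$. Then $\bar G$ is covered by the sets $\bar G_t$, together with the stars of $H$ and the diagonal if $H\ne\emptyset$. If $\bar G_t$ and its relabelings are detected at strength $x_t$, we can take
$$x=2|H|\sqrt{dL}+\sum_tx_t. \tag{B.1}$$

### B.3 Proof of Theorem 4.2

Choose $H$ attaining $\Psi_{L,\sqrt{dL}}(G)$. Add all relabelings of each $\bar G_t$ to the basic dictionary, with cost $2v_tL$. This adds at most $\sum_td^{-v_t}\le1/d$ to $\sum_F e^{-J_F}$. The upper bound follows from (B.1) and Lemma A.2.

For the lower bound, apply Lemma A.4 with $\ell=1$ and use $\Psi_{1,\sqrt{d/e}}\ge\Psi_{L,\sqrt{dL}}/L$.

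Taking $\ell=L/10$ instead, and using $\Lambda_{L/10}\ge\Lambda/10$, gives
$$r^2n^*(G,r)\ge c\min\Big\{d^{0.9},\ \min_H\big[d^{0.45}|H|+\Lambda(G-H)\big]\Big\}. \tag{B.2}$$
Deleting a node of degree $k$ lowers $\Lambda$ by at most $2Lk$. If all degrees are at most $d^{2/5}$, this is at most $d^{0.45}$, so the inner minimum equals $\Lambda(G)$. Since $\kappa(G)\le\Lambda(G)$, the second assertion follows. ∎

### B.4 Proof of Theorem 4.3 and Corollary 4.1

**Step (i): upper bound.** Let $G\in\mathcal G(K)$. If $\Phi(K)=d$, use the set $\mathcal E$. Otherwise $K\le d^{5/6}L^{1/3}$. For $d\ge d_0$, inequality (B.2) then provides $H$ with
$$d^{0.45}|H|+\Lambda(G-H)\le CK. \tag{B.3}$$
If $H$ is nonempty, then $K\ge cd^{0.45}$, and so
$$|H|\sqrt{dL}\le CKd^{0.05}\sqrt L\le CK^{6/5}L^{-2/5}. \tag{B.4}$$
The inequality $\log(1+z)\le\frac52z^{2/5}$ gives
$$R(v,s)\le vL+\tfrac52\big(\sqrt{vsL}\big)^{6/5}L^{-2/5}.$$
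Sum this over the pieces of $G-H$. By Lemma A.2 and $\sum_tz_t^{6/5}\le(\sum_tz_t)^{6/5}$,
$$\sum_tR(v_t,s_t)\le C(K+K^{6/5}L^{-2/5}).$$
Now (B.1) proves the upper bound.

**Step (ii): lower bound.** By Theorem 4.2, there is $C_1$ with $r^2n^*(G,r)\le C_1\Lambda(G)$ for all $G$. Take $C_0=2C_1$ and let $C_2$ be a large constant.

If $K\le C_2L^2$, then $\Phi(K)\le CK$. A matching with $\lfloor K/(2C_1L)\rfloor$ edges lies in $\mathcal G(K)$ and needs $cK/r^2$ observations by Theorem 4.2.

If $K>C_2L^2$, put
$$u=\Big\lfloor\min\big\{(K/(4C_1))^{4/5}L^{-3/5},\ (p^2/L)^{1/3}\big\}\Big\rfloor,\qquad s=\lfloor\sqrt{u^3L}\rfloor .$$
Then $u\ge L$, $u\le s\le u^2$ and $s\asymp\Phi(K)$. By Cauchy–Schwarz, every $G\in\mathcal B_{u,s}$ has
$$\Lambda(G)\le2uL+2\sqrt{usL}\le4u^{5/4}L^{3/4}\le K/C_1 .$$
Thus $\mathcal B_{u,s}\subset\mathcal G(K)$, and Lemma A.5 completes the proof.

The corollary follows because $\Phi(K)/K\le C(d/L^2)^{1/6}$ for all $K$, with equality up to constants at $K=d^{5/6}L^{1/3}$. ∎

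### B.5 Proof of Theorem 4.4

Put $u=\lfloor v/2\rfloor$ and $s'=\min(s,u^2)$, so that $u\asymp v$, $s'\asymp s$ and $s'\ge u$. Every $G\in\mathcal G_{v,s}$ has $\Lambda(G)\le vL+\sqrt{2vsL}$. A regular bipartite graph with $u$ nodes per side and degree $\lfloor s'/u\rfloor$ attains this order. Theorem 4.2 gives the first rate.

The function $R$ increases in both arguments, so Section B.2 gives the upper bound for the second rate. In its lower bound, the term $vL$ follows from the first rate. The other term follows from Lemma A.5, since $\mathcal B_{u,s'}\subset\mathcal G_{v,s}$. ∎

### B.6 Proof of Theorem 4.5

(a) We may assume $K^{4/3}L^{1/3}<d$, so that (B.3) and (B.4) hold. Covering by single pairs gives $x_t=3s_tL$. Since $s_t\le v_t^2$,
$$\sum_ts_t\le\sum_t(v_ts_t)^{2/3}\le\Big(\sum_t\sqrt{v_ts_t}\Big)^{4/3}\le CK^{4/3}L^{-2/3}.$$
Apply (B.1).

(b) It suffices to treat $n=\lfloor c_0u^2/(Dr^2)\rfloor$ for a small constant $c_0$, since a polynomial may ignore observations. For small $r_0$, we have $n\ge u^2/D\ge u\ge D$.

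Choose $u$ of the $p$ rows and $u$ of the $q$ columns uniformly. Fill this block of $\Gamma$ with $\pm r/(\sqrt8u)$, using independent signs. Let $O_1,O_2$ be the row and column overlaps of $\Gamma$ and $\Gamma'$. They are independent, and (F5) applies with $\mu\le\max(D,3)$.

A sum of $N$ independent signs has zero odd moments and $2k$-th moment at most $(2k)!\,N^k/(2^kk!)$. With $a=Cnr^2/(8u^2)\le Cc_0/D$, the sum in Lemma A.3(b) is therefore at most
$$\sum_{1\le k\le D/2}\frac{(a^2/2)^k\,\mathbb E(O_1O_2)^k}{k!}\le\sum_{k\ge1}\frac{(a^2/2)^k(4D)^{2k}}{k!}=e^{8a^2D^2}-1\le1 .\qquad∎$$

## C Proof of Lemmas

### C.1 Proof of Lemma A.1

**Step 1: the bootstrap.** Condition on $W$, and let $\bar\eta$ be the average of the signs $\eta^1_k$. Fact (F1) applies to both $W'-\theta$ and $W^1-\bar\eta\theta$. Each $F$ has at most $e^{J_F}$ thresholds, and only sets with $J_F\le m$ are used. For large $A$, a union bound shows that $T(W'-\theta)$ and $T(W^1-\bar\eta\theta)$ each exceed $A$ with probability at most
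$$2\sum_Fe^{-(cA-1)J_F}\le2e^{-(cA-2)} .$$
Also $\mathbb P(|\bar\eta|>1/2)\le4/m$. We may therefore fix $A$ so that, with probability at least $1-\alpha^2/4$,
$$T(W')\ge T(\theta)-A,\qquad T(W^1)\le T(\theta)/2+A .$$

It suffices to prove
$$\mathbb P\{T(\theta)\ge5A\}\ge1-\alpha^2/4. \tag{C.1}$$
Indeed, (C.1) gives $\mathbb P\{T(W^1)\ge T(W')\}\le\alpha^2/2$. Acceptance requires at least $\lfloor\alpha(B+1)\rfloor\ge\alpha(B+1)/2$ such exceedances. By Markov's inequality, this has probability at most $\alpha$.

**Step 2: a deterministic bound.** Write $\xi=W-\theta$, $y=h_\tau(W)_F$, $\zeta=h_\tau(\xi)_F$ and $V=\langle y-\zeta,\theta\rangle$. For $a\in F$, the number $y_a-\zeta_a$ lies between $0$ and $\theta_a$, and its modulus is at least $|\theta_a|-2\tau$. Hence
$$V\ge\|y-\zeta\|^2,\qquad V\ge\tfrac12\sum_{a\in F}\theta_a^2\,\mathbf 1\{|\theta_a|\ge4\tau\}.$$
Whenever $V>0$ and $|\langle\zeta,\theta\rangle|\le V/2$, it follows that
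$$\langle U_{F,\tau},\theta\rangle\ge\frac{V/2}{\sqrt V+\|\zeta\|}\ge\frac14\min\Big\{\sqrt V,\frac V{\|\zeta\|}\Big\}. \tag{C.2}$$

**Step 3: condition (a).** Take $\tau=0$, so that $V=\|\theta_F\|^2$. By (F1), $\mathbb E\|\zeta\|^2\le C|F|$ and $\mathbb E\langle\zeta,\theta\rangle^2\le CV$. Markov's inequality and (C.2) give (C.1) when the constant in (a) is large enough. Fix such a constant.

**Step 4: condition (b).** We may assume that (a) fails with the constant just fixed. Since $|F|\le J^2$, this gives $\|\theta_F\|^2\le CJ^{3/2}$.

As $1\le\tau\le\sqrt m$, integrating (F1) gives $\mathbb E\zeta_a^2\le Ce^{-4c_*\tau^2}$ for a suitable $c_*$. Each coordinate of $Z_k$ has variance at least $M^{-2}$ and bounded third absolute moment. Since $h_\tau$ is odd and 1-Lipschitz, (F3) gives $|\mathbb E\zeta_a|\le Cm^{-1/2}$. The geometric mean of these two bounds on $|\mathbb E\zeta_a|$ is at most $CJ^{-1/4}e^{-c_*\tau^2}$. Therefore
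$$|\mathbb E\langle\zeta,\theta\rangle|\le\|\theta_F\|\sqrt{|F|}\,\max_a|\mathbb E\zeta_a|\le C\sqrt{J|F|}\,e^{-c_*\tau^2}.$$

For the variance, write the restriction of $\tilde X_k$ to $S$ as $\Sigma_{1,S}^{1/2}g_k$, with $g_k$ standard Gaussian. The gradient of $\langle\zeta,\theta\rangle$ in $g_k$ is $m^{-1/2}\Sigma_{1,S}^{1/2}Q\tilde X_{k,S}$. Here $Q$ is symmetric with entries $\theta_a\mathbf 1\{|\xi_a|>\tau\}$, doubled on the diagonal, so $\|Q\|_F\le2\|\theta_F\|$. The squared gradients sum to at most
$$4M\|\theta_F\|^2\,\Big\|m^{-1}\sum_{k\le m}\tilde X_{k,S}\tilde X_{k,S}^\top\Big\|.$$
The last norm has bounded expectation by (F2), because $|S|\le m$. The second sample is handled in the same way. Poincaré's inequality gives $\operatorname{Var}\langle\zeta,\theta\rangle\le CJ^{3/2}$.

With probability at least $1-\alpha^2/4$, we thus have
$$\|\zeta\|\le C\sqrt{|F|}\,e^{-c_*\tau^2},\qquad|\langle\zeta,\theta\rangle|\le C\big(J+\sqrt{J|F|}\,e^{-c_*\tau^2}\big).$$
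If the constant in (b) is large enough, (C.2) implies (C.1). ∎

### C.2 Proof of Lemma A.2

Let $V_0=V(G)$ and $V_t=\{i:\deg(i)>2^tL\}$ for $t\ge1$. Let $G_t$ contain the edges with both ends in $V_t$ but not both in $V_{t+1}$, and discard empty pieces. Each edge of $G_t$ has an end of degree at most $2^{t+1}L$. Hence $v_t\le|V_t|$ and $s_t\le2^{t+1}L|V_t|$, which gives
$$\sum_t\big(v_tL+\sqrt{v_ts_tL}\big)\le CL\sum_{i\in V(G)}\ \sum_{t:\,i\in V_t}2^{t/2}\le C\Lambda(G).\qquad∎$$

### C.3 Proof of Lemma A.3

Call the first $p$ coordinates $x$ and the next $q$ coordinates $y$. Let $x=\Gamma y+\varepsilon$ in the first population and $x=-\Gamma y+\varepsilon$ in the second. Here $y$, $\varepsilon$ and the remaining coordinates are independent standard Gaussians. On the first $p+q$ coordinates, the precision matrices are
$$\begin{pmatrix}I&\mp\Gamma\\ \mp\Gamma^\top&I+\Gamma^\top\Gamma\end{pmatrix}.$$
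Their eigenvalues lie in $[(1-\|\Gamma\|)^2,(1+\|\Gamma\|)^2]$, so (B) holds for small $r_0$. The diagonal blocks cancel in $\Delta$, which has the required support and norm.

The $2n$ observed vectors $y_k$ have the same law under the null and the mixture. Condition on them and on the unused coordinates, and put $Q=\sum_ky_ky_k^\top$. We are in the setting of (F4), with inner product $\langle\Gamma Q^{1/2},\Gamma'Q^{1/2}\rangle$. For every $k$, taking expectations over $\Gamma$ and $\Gamma'$ gives
$$\mathbb E\langle\Gamma Q^{1/2},\Gamma'Q^{1/2}\rangle^k=\big\|\mathbb E(\Gamma Q^{1/2})^{\otimes k}\big\|_F^2\le\|Q\|^k\,\mathbb E\langle\Gamma,\Gamma'\rangle^k. \tag{C.3}$$

(a) By (F2), $\|Q\|\le20n$ with probability at least $1-e^{-2n}$. On that event, (C.3) bounds the conditional second moment of the likelihood ratio by $2$. The total variation distance between null and mixture is therefore at most $\frac12+e^{-2n}<1-2\alpha$.

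(b) Conditionally, $f$ is a polynomial of degree at most $D$ in the $x$-coordinates. Apply Cauchy–Schwarz, (F4) and (C.3), and then average over $Q$. Fact (F2) gives $\mathbb E\|Q\|^k\le(Cn)^k$ for $k\le n$. ∎

### C.4 Proof of Lemma A.4

Let $t=\min\{h^2,\Psi_{\ell,h}(G)\}$ and $\psi(z)=\min(z,z^2)$. Note that $\ell\le h$ and $\ell\le t\le d/e$.

**Step 1: weights.** We construct weights $w_{ij}\ge0$ on ordered pairs of adjacent nodes. They involve at most $t/2+2$ nodes and satisfy
$$\sum_j\psi(w_{ij})\le\ell\ \text{ for all }i,\qquad\sum_iw_{ij}\le2h\ \text{ for all }j,\qquad t/4\le\sum_{i,j}w_{ij}\le2t. \tag{C.4}$$

Start from zero weights, and call $j$ *full* once $\sum_iw_{ij}\ge h$. Visit the nodes in order. The visited node $i$ selects $k\ge1$ neighbors that are not full, if there are any, and sets $w_{ij}=\max\{\ell/k,\sqrt{\ell/k}\}$ for each. Stop when the total weight reaches $t/4$. The first two conditions in (C.4) always hold, and a visit adds $\max\{\ell,\sqrt{\ell k}\}$ to the total.

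First run the procedure on $G$, always selecting one neighbor. If the total reaches $t/4$, we are done. Otherwise let $H_1$ be the final set of full nodes, so that $h|H_1|<t/4$. Every node of $V(G-H_1)$ has contributed $\ell$, and hence $v(G-H_1)<t/4$.

Now restart on $G-H_1$, selecting all available neighbors. Suppose the total again stays below $t/4$, and let $H_2$ be the final set of full nodes. Then $h|H_2|<t/4$. Each node has selected at least all its neighbors outside $H_1\cup H_2$, so $\Lambda_\ell(G-H_1-H_2)<t/4$. These bounds give $\Psi_{\ell,h}(G)<3t/4$, a contradiction. The second run therefore reaches $t/4$. Its last visit adds at most $t$, which proves (C.4).

**Step 2: the prior.** Assign each involved node at random to be a row or a column, and keep only weights from rows to columns. Some assignment retains a quarter of the total. Call the retained total $\omega\in[t/16,2t]$.

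Take $n=\lfloor t/(800r^2)\rfloor$. For small $r_0$ and large $d_0$, we have $p\ge q\ge\max(t,t/2+2)$. We can thus pad $w$ with zeros to a $p\times q$ matrix. Set
$$\Gamma_{ij}=\pm r\sqrt{w_{\sigma(i),\pi(j)}/(8\omega)},$$
with independent signs and independent uniform permutations $\sigma,\pi$. The support of $\Gamma$ is a copy of a subgraph of $G$, so the pairs of Lemma A.3 lie in $\mathcal A(G,r)$. With $\epsilon=20nr^2/(8\omega)\le1/20$,
$$\mathbb Ee^{20n\langle\Gamma,\Gamma'\rangle}=\mathbb E\prod_ie^{z_i},\qquad z_i=\sum_j\log\cosh\big(\epsilon\sqrt{w_{ij}w_{\sigma(i),\pi(j)}}\big).$$

**Step 3: the second moment.** For a nonnegative $k\times k$ matrix $A$ and a uniform permutation $\sigma$,
$$\mathbb E\prod_i(1+A_{i,\sigma(i)})\le\exp\Big(\frac ek\sum_{i,i'}A_{ii'}\Big). \tag{C.5}$$
To see this, expand the product and note that any $l$ prescribed values of $\sigma$ have probability at most $(k-l)!/k!\le(e/k)^l$.

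Since $\log\cosh z\le\psi(z)$ and $\psi(\epsilon\sqrt{ab})\le\epsilon\{\psi(a)+\psi(b)\}$, (C.4) gives $z_i\le\ell$. Therefore
$$e^{z_i}\le1+e^\ell z_i\le1+\epsilon^2e^\ell\sum_jw_{ij}w_{\sigma(i),\pi(j)} .$$
Let $b_j=\sum_iw_{ij}$ and $\lambda=9\epsilon^2/h^2\ge\epsilon^2e^{\ell+1}/p$. Applying (C.5) to $\sigma$ yields
$$\mathbb E_\sigma\prod_ie^{z_i}\le\exp\Big(\lambda\sum_jb_jb_{\pi(j)}\Big)\le\prod_j\big(1+2\lambda b_jb_{\pi(j)}\big),$$
because $\lambda b_jb_{j'}\le36\epsilon^2\le1$. Now apply (C.5) to $\pi$, and use $\omega\le2t$ and $t\le\min(h^2,q)$:
$$\mathbb Ee^{20n\langle\Gamma,\Gamma'\rangle}\le\exp(2e\lambda\omega^2/q)\le e^{200\epsilon^2}<2 .$$
By Lemma A.3(a), $n^*(G,r)>n$. ∎

### C.5 Proof of Lemma A.5

Let $\epsilon=e^{-6}$ and $t=s\log(1+\epsilon\sqrt{u^3L}/s)$. By concavity, $t\ge\epsilon s\log(1+\sqrt{u^3L}/s)$. Take $n=\lfloor0.4t/r^2\rfloor$. For small $r_0$, we have $n\ge2\min(s,\sqrt{u^3L})$. Thus $q\ge u$ in both cases of the lemma, and $q\ge\sqrt{u^3L}$ in the second.

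Choose $u$ rows and $u$ columns uniformly, and then $s$ cells of this block uniformly. Put $\pm r/\sqrt{8s}$ in those cells of $\Gamma$, with independent signs. Let $a=20nr^2/(8s)\le t/s$, so that
$$\cosh a-1\le(e^a-1)^2\le\epsilon^2u^3L/s^2 .$$

Averaging $e^{20n\langle\Gamma,\Gamma'\rangle}$ over the signs gives a factor $\cosh a$ for each common cell. Given a block, any $k$ of its cells are all chosen with probability at most $(s/u^2)^k$. Let $O_1,O_2$ be the row and column overlaps. Expanding over subsets of the intersection of the two blocks gives
$$\mathbb Ee^{20n\langle\Gamma,\Gamma'\rangle}\le\mathbb E\Big\{1+\frac{s^2}{u^4}(\cosh a-1)\Big\}^{O_1O_2}\le\mathbb Ee^{xO_1O_2},\qquad x=\epsilon^2L/u .$$

If $u\le d^{2/5}$, use $O_2\le u$ and (F5). The right side is at most $\exp(d^{\epsilon^2}u^2/p)\le2$.

Suppose instead that $u>d^{2/5}$, and put $\mu=u^2/q$. Since $q\ge\sqrt{u^3L}$, we have $x\mu^2\le\epsilon^2$ and $x\mu\le\epsilon^2$. The concave function $g(k)=\log\{k/(e\mu)\}-xk$ satisfies
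$$g(e^5\mu)\ge3,\qquad g(u)\ge\tfrac12\log u-1-\epsilon^2L\ge3 .$$
Hence $g\ge3$ between these points. Applying (F5) to $\max(O_1,O_2)$ through a union bound gives
$$\mathbb Ee^{xO_1O_2}\le\exp(e^{10}x\mu^2)+2\sum_{e^5\mu<k\le u}e^{-kg(k)}\le\exp(e^{-2})+\frac2{e^3-1}<2 .$$
In both cases, Lemma A.3(a) gives $n^*(\mathcal B_{u,s},r)>n$. ∎
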